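\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\oD}{\overline{\mathcal{D}}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\epsilon}{\varepsilon}

\title{Short Proofs for Regret in\\ Online Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the regret bounds of Audibert, Bubeck, and Lugosi for
online linear optimization over binary vectors. Their main theorem, a general
bound for stochastic mirror descent, follows from a chain of two inequalities
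for the tangent plane at the current iterate. The optimal semi-bandit bound
then takes one integration. We also reprove their two lower bounds, where the
savings are larger. For exponential weights, it suffices to follow the
probability of one action. For bandit feedback, centering the hidden action
reduces the problem to one comparison with pure noise. No constant is weakened,
and no divisibility assumption is needed.
\end{abstract}

\section{Introduction.}

Online combinatorial optimization is a game of $n$ rounds between a player and
an adversary. It is specified by a set $\cA\subset\{0,1\}^d$ whose elements all
have exactly $m\ge1$ ones. In round $t$ the player draws $a_t\in\cA$ from a
distribution $p_t$. The adversary, who knows the past but not this draw, picks
$z_t\in[0,1]^d$, and the player pays $a_t^Tz_t$. She then sees $z_t$
(\emph{full information}), the products $a_t(i)z_t(i)$ (\emph{semi-bandit}
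feedback), or just $a_t^Tz_t$ (\emph{bandit} feedback). Her regret is
\[
R_n=\max_{a\in\cA}\ \E\sum_{t=1}^n(a_t-a)^Tz_t .
\]

The result that Audibert, Bubeck, and Lugosi \cite{ABL} call their main theorem
is their Theorem~2, which bounds $R_n$ for Online Stochastic Mirror Descent
({\sc osmd}) with any Legendre function. From it they derive the optimal
semi-bandit rate $\sqrt{mdn}$. They complement this with a lower bound for
exponential weights and a minimax lower bound for the bandit game. We prove all
of these statements.

\subsection{Previous work.}

\begin{itemize}
\item \textbf{Full information.} Koolen, Warmuth, and Kivinen \cite{KWK}
obtained the optimal rate $m\sqrt{n\log(d/m)}$. The proof in \cite{ABL} that
exponential weights misses this rate uses two adversaries and an inequality for
binomial sums. That inequality is checked numerically up to $10^6$ and by
Stirling's formula beyond. Fan, Maiti, Jamieson, Ratliff, and Farina \cite{Fan}
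prove a related separation under another normalization of the losses, again
with different adversaries for small and large learning rates.

\item \textbf{Mirror descent and semi-bandits.} The proof of the main theorem
in \cite{ABL} combines three facts on Bregman divergences: the three-point
identity, the Pythagorean inequality, and the identity relating $D_F$ to
$D_{F^*}$. The usual modern argument goes back to Beck and Teboulle \cite{BT};
see Lattimore and Szepesv\'ari \cite[Chapter 28]{LS} and Orabona
\cite[Chapter 6]{Ora}. It expands an optimality condition by the three-point
identity, and then bounds a remainder that involves the next iterate. Lee and
Orabona \cite{LO} give a short analysis of a follow-the-regularized-leader
strategy for $m=1$, with a larger constant.

\item \textbf{Bandit.} The lower bound in \cite{ABL} changes one component of a
hidden action at a time, and needs an estimate for the divergence between sums
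of Bernoulli variables. Cohen, Hazan, and Koren \cite{CHK} simplified it with
Gaussian noise shared by all coordinates. After clipping the losses they obtain
the order $m^{3/2}\sqrt{dn/\log n}$ for $n\ge md$. Ito, Hatano, Sumita,
Takemura, Fukunaga, Kakimura, and Kawarabayashi \cite{Ito} removed the
logarithm for $n$ at least of order $dm^{3/2}$. Bacchiocchi, Cesari, and
Colomboni \cite{BCC} prove high-probability lower bounds with a shared noise
that needs no clipping. These arguments also compare games that differ in one
component.
\end{itemize}

\subsection{Contribution and contents of the paper.}

Our proof of the main theorem uses only the optimality condition of the
projection, the convexity of $F$, and the definition of $F^*$. Earlier proofs
were already short, and the quantity that we track is classical: up to sign and
an additive constant it is the Lyapunov function of Nemirovski and Yudin
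\cite{NY}. The Fenchel--Young inequality is also a standard tool for the lazy
form of mirror descent, see Shalev-Shwartz \cite{SS}. The simplification comes
from writing this quantity as the height of a tangent plane. The gradient step
and the projection are then handled together, and none of the three facts
listed above is needed.

The two lower bounds use different constructions from those in \cite{ABL}, and
dispense with all of its technical lemmas. Table~\ref{tab} summarizes the
changes. Section~\ref{sec:alg} presents the algorithms and proves the main
theorem. Sections~\ref{sec:semi} and~\ref{sec:bandit} treat semi-bandit and
bandit feedback, and the appendices prove the lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}|p{0.37\textwidth}|p{0.34\textwidth}}
Result & Proof in \cite{ABL} & Proof here\\ \hline
{\sc osmd} & three-point identity, Pythagorean inequality, duality of
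divergences & two inequalities for a tangent plane\\ \hline
{\sc exp2} & two adversaries, Stirling's formula, numerical verification &
one adversary, the odds of one action\\ \hline
Bandit & a family of reference games, divergence of Bernoulli sums &
one reference game, one variance
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

\section{Algorithms.}\label{sec:alg}

\subsection{Exponential weights ({\sc exp2}).}

Under full information, {\sc exp2} with learning rate $\eta\ge0$ takes $p_t(a)$
proportional to $\exp(-\eta\sum_{s<t}a^Tz_s)$. Regret $O(d\sqrt n)$ is
attainable on every action set \cite{KWK}, so the next theorem shows that
{\sc exp2} can lose a factor of order $\sqrt d$.

\begin{theorem}[{\cite[Theorem 1]{ABL}}]\label{th:exp}
For $n\ge d\ge2$ there is an action set $\cA\subset\{0,1\}^d$ on which, for
every $\eta$, some loss sequence forces {\sc exp2} to have
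$R_n\ge0.01\,d^{3/2}\sqrt n$.
\end{theorem}

The case $d=1$ must be excluded, since it leaves a single action.
Appendix~\ref{app:exp} contains the proof.

\subsection{Online Stochastic Mirror Descent.}

\begin{definition}
Let $\cD\subset\R^d$ be open and convex. A continuous $F:\oD\to\R$ is
\emph{Legendre} if it is strictly convex and continuously differentiable on
$\cD$, and $\|\nabla F\|$ tends to infinity at the boundary of $\cD$. Its
conjugate is $F^*(u)=\sup_{x\in\oD}\,(x^Tu-F(x))$. For a function $G$
differentiable at $y$, we write $D_G(x,y)=G(x)-G(y)-(x-y)^T\nabla G(y)$.
\end{definition}

Suppose that the convex hull $K$ of $\cA$ is contained in $\oD$ and meets
$\cD$, and let $\eta>0$. The {\sc osmd} strategy starts at a minimizer $x_1$ of
$F$ on $K$. In round $t$ it draws $a_t$ from a distribution with mean $x_t$,
forms an estimate $\tz_t$ of $z_t$, and sets
\[
\theta_t=\nabla F(x_t),\qquad u_t=\theta_t-\eta\tz_t .
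\]
The consistency condition of \cite{ABL} ensures that $u_t=\nabla F(w_{t+1})$
for some $w_{t+1}\in\cD$. The next iterate minimizes $D_F(\cdot,w_{t+1})$ on
$K$. Equivalently, after dropping constant terms,
\[
x_{t+1}\ \text{ minimizes }\ F(x)-x^Tu_t\ \text{ over } x\in K .
\]
As the definition of $\theta_t$ requires, the iterates stay in $\cD$: a
Legendre function has slope $-\infty$ at a boundary point along any segment
leading into $\cD$ \cite[Lemma 26.2]{Roc}.

\begin{theorem}[{Main theorem, \cite[Theorem 2]{ABL}}]\label{th:main}
If $\E_{a_t\sim p_t}\tz_t=z_t$ in every round, then {\sc osmd} has
\[
R_n\le\frac{\max_{a\in\cA}F(a)-F(x_1)}{\eta}
+\frac1\eta\sum_{t=1}^n
\E\,D_{F^*}\big(\nabla F(x_t)-\eta\tz_t,\nabla F(x_t)\big).
\]
\end{theorem}

\begin{proof}
By definition $F^*(u)\ge x_t^Tu-F(x_t)$ for all $u$, with equality at
$u=\theta_t$ because $F$ is convex. The right-hand side is therefore the
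tangent to $F^*$ at $\theta_t$, and the divergence in the statement is
\[
\delta_t=F^*(u_t)-x_t^Tu_t+F(x_t).
\]
Fix $a\in\cA$, and let $V_t=F(x_t)+(a-x_t)^T\theta_t$ be the height at $a$ of
the tangent plane to $F$ at $x_t$. Optimality of $x_{t+1}$ gives
$(a-x_{t+1})^T(\theta_{t+1}-u_t)\ge0$. Hence
\[
V_{t+1}\ \ge\ F(x_{t+1})+(a-x_{t+1})^Tu_t\ \ge\ a^Tu_t-F^*(u_t)
\ =\ V_t+\eta(x_t-a)^T\tz_t-\delta_t .
\]
We have $V_1\ge F(x_1)$ by optimality of $x_1$, and $V_{n+1}\le F(a)$ by
convexity. Summing over $t$ yields
\[
\eta\sum_{t=1}^n(x_t-a)^T\tz_t\le F(a)-F(x_1)+\sum_{t=1}^n\delta_t .
\]
Given the past, $(x_t-a)^T\tz_t$ and $(a_t-a)^Tz_t$ both have mean
$(x_t-a)^Tz_t$. Taking expectations finishes the proof.
\end{proof}

\section{Semi-bandit feedback.}\label{sec:semi}

We may assume that each coordinate is used by some action. Otherwise we discard
the unused coordinates, and the estimates below remain valid with the original
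$d$. Semi-bandit feedback allows the unbiased estimate
\begin{equation}\label{eq:est}
\tz_t(i)=\frac{a_t(i)z_t(i)}{x_t(i)},\qquad\text{for which}\qquad
\E_{a_t\sim p_t}\tz_t(i)^2\le\frac1{x_t(i)} .
\end{equation}
The Legendre functions and their tuning in this section are those of
\cite{ABL}, which builds on Audibert and Bubeck \cite{AB}.

\begin{definition}
A \emph{potential} is a convex, continuously differentiable bijection
$\psi:(-\infty,c)\to(0,\infty)$, where $c\le+\infty$, such that $\psi'>0$ and
$\int_0^1|\psi^{-1}|<\infty$. We put $f(x)=\int_0^x\psi^{-1}$ and
$F_\psi(x)=\sum_{i=1}^d f(x(i))$.
\end{definition}

\begin{theorem}[{\cite[Theorems 3 and 4]{ABL}}]\label{th:semi}
With $F=F_\psi$ and nonnegative unbiased estimates, {\sc osmd} has
\begin{equation}\label{eq:semi}
R_n\le\frac{\max_{a\in\cA}F(a)-F(x_1)}{\eta}
+\frac\eta2\sum_{t=1}^n\sum_{i=1}^d\E\,\frac{\tz_t(i)^2}{(\psi^{-1})'(x_t(i))}.
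\end{equation}
For the estimate \eqref{eq:est} this has the following consequences.
\begin{itemize}
\item[(i)] If $\psi(v)=(-v)^{-q}$ with $q>1$, and
$\eta^2=\frac{2}{(q-1)n}(m/d)^{1-2/q}$, then $R_n\le q\sqrt{2mdn/(q-1)}$.
For $q=2$ the bound is $2\sqrt{2mdn}$.
\item[(ii)] If $\psi=\exp$, $m<d$, and $\eta^2=\frac{2m}{dn}\log\frac dm$, then
$R_n\le\sqrt{2mdn\log(d/m)}$.
\end{itemize}
\end{theorem}

\begin{proof}
The derivative $f'=\psi^{-1}$ increases from $-\infty$ to $c$. So $F$ is
Legendre on $\cD=(0,\infty)^d$, and $\tz_t\ge0$ keeps $u_t$ in
$\nabla F(\cD)=(-\infty,c)^d$. We have $F^*(u)=\sum_i f^*(u(i))$, where
$f^*(v)=v\psi(v)-f(\psi(v))$ has derivative $\psi(v)$. Convexity gives
$\psi(v)-\psi(v-s)\le s\psi'(v)$, so
\[
D_{F^*}(u_t,\theta_t)
=\sum_{i=1}^d\int_0^{\eta\tz_t(i)}\big(\psi(\theta_t(i))-\psi(\theta_t(i)-s)\big)\,ds
\le\frac{\eta^2}2\sum_{i=1}^d\psi'(\theta_t(i))\,\tz_t(i)^2 .
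\]
Since $\psi'(\theta_t(i))=1/(\psi^{-1})'(x_t(i))$, Theorem~\ref{th:main} gives
\eqref{eq:semi}.

In case (i), $F(x)=-\frac q{q-1}\sum_ix(i)^{1-1/q}\le0$ and
$\psi'(\theta_t(i))=q\,x_t(i)^{1+1/q}$. By concavity,
$\sum_ix(i)^r\le m^rd^{1-r}$ for $x\in K$ and $0<r<1$. Together with
\eqref{eq:est}, this gives
\[
R_n\le\frac{q\,m^{1-1/q}d^{1/q}}{(q-1)\eta}+\frac{\eta qn}2\,m^{1/q}d^{1-1/q}.
\]
In case (ii), $F(a)-F(x_1)=-\sum_ix_1(i)\log x_1(i)\le m\log\frac dm$ by
concavity, and $\psi'(\theta_t(i))=x_t(i)$. Thus
$R_n\le\frac m\eta\log\frac dm+\frac{\eta dn}2$. In both cases the stated
$\eta$ makes the two terms equal and gives the claim.
\end{proof}

\section{Bandit feedback.}\label{sec:bandit}

The following statement contains \cite[Theorem 5]{ABL}, where the constant is
$0.02$.

\begin{theorem}\label{th:bandit}
Let $n\ge d\ge2m$, and let $\cA$ consist of all vectors in $\{0,1\}^d$ with $m$
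ones. For every strategy with bandit feedback, some loss sequence forces
$R_n\ge0.035\,m\sqrt{dn}$.
\end{theorem}

The proof, in Appendix~\ref{app:bandit}, hides a good action $\alpha$ under
noise shared by all coordinates, as in \cite{CHK}. We take the form of the
noise, a uniform variable with a quadratic perturbation, from \cite{BCC}. The
step that shortens the argument is to perturb in the centered direction
$\frac md\one-\alpha$, where $\one$ is the all-ones vector. An action chosen
independently of $\alpha$ then receives a normalized signal with mean zero and
variance at most $1/d$. So the whole game can be compared at once with pure
noise, as Auer, Cesa-Bianchi, Freund, and Schapire \cite{ACFS} did for $m=1$.
This covers every $n\ge d$. It does not give the additional factor $\sqrt m$
that is known for longer horizons \cite{CHK,Ito}.

\appendix

\section{Proof of Theorem \ref{th:exp}.}\label{app:exp}

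As in \cite{ABL} (see also \cite{Fan}), constant losses punish a small learning
rate and alternating losses punish a large one. We choose $\cA$ so that both
effects can be read off one probability.

Let $m=\lfloor(d+1)/3\rfloor$, so that $3m-1\le d\le4m$, and let
$L=m\log2\le n$. Fix a vector $b$ with $m$ ones. Let $\cA$ consist of $b$ and
all $N$ vectors with $m$ ones whose support is disjoint from that of $b$. Then
$N\ge2^{m-1}$: among $2m-1$ available coordinates, fix one and choose one from
each of $m-1$ disjoint pairs.

Put $q_t=p_t(b)$ and $h=\eta m$. The odds $q_t/(1-q_t)$ start at $1/N$. The
loss $z_t=\one-b$ multiplies them by $e^h$ and adds $m(1-q_t)$ to the regret
against $b$. The loss $z_t=b$ divides them by $e^h$ and subtracts $m(1-q_t)$.

The adversary first plays $\one-b$ for as long as $q_t\le2/3$. Say this lasts
$k\ge1$ rounds, each of which adds at least $m/3$. If $k=n$, then
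$R_n\ge mn/3\ge\frac m9\sqrt{nL}$.

If $k<n$, then $q_k\le2/3<q_{k+1}$. Thus $e^{hk}>2N\ge e^L$, and
\[
\gamma:=1-e^{-h}\ge\frac h{1+h}\ge\frac L{k+L}.
\]
The adversary now repeats the pair $b,\ \one-b$, and plays $0$ if one round is
left over. Each pair restores the odds and adds
\[
m(q_{k+1}-q_k)=m\,q_{k+1}(1-q_k)\,\gamma\ge\tfrac29m\gamma .
\]
There are at least $(n-k-1)/2$ pairs, and $(k+1)\gamma\le2k$. Therefore
\[
\frac{9R_n}m\ge3k+(n-k-1)\gamma\ge k+\frac{nL}{k+L}\ge2\sqrt{nL}-L\ge\sqrt{nL},
\]
where the third step is the AM--GM inequality for $k+L$ and $nL/(k+L)$.

In both cases, since $m\ge d/4$,
\[
R_n\ge\frac m9\sqrt{nL}\ge\frac{\sqrt{\log2}}{72}\,d^{3/2}\sqrt n
\ge0.01\,d^{3/2}\sqrt n. \tag*{$\square$}
\]

\section{Proof of Theorem \ref{th:bandit}.}\label{app:bandit}

We use two textbook facts on the Kullback--Leibler divergence
\cite[Chapter 14]{LS}. By the chain rule, the divergence $\KL(\P_0,\P)$ between
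two laws of a finite sequence is the sum of the $\P_0$-expected divergences
between the conditional laws of each term given the preceding ones. By
Pinsker's inequality, $\E X\ge\E_0X-\sqrt{\KL(\P_0,\P)/2}$ for any $X$ with
values in $[0,1]$.

\medskip\noindent\emph{First step: the losses.}

Let $\epsilon=\sqrt{d/n}\le1$ and $\rho=1-m/d\ge1/2$. Draw $\alpha$ uniformly
from $\cA$ and $U_1,\dots,U_n$ uniformly from $[0,1]$, independently of each
other and of the player's random seed $\omega$. Set
\[
z_t=U_t\one+\epsilon\,U_t(1-U_t)\Big(\frac md\one-\alpha\Big).
\]
For $|s|<1$ the map $g_s(u)=u+su(1-u)$ is an increasing bijection of $[0,1]$,
so $z_t\in[0,1]^d$. Let $r_t=1-a_t^T\alpha/m\in[0,1]$ be the fraction of
$\alpha$ that the player misses. Her observation, divided by $m$, is
\[
y_t=g_{s_t}(U_t),\qquad s_t=\epsilon(r_t-\rho).
\]
Since $U_t$ is independent of $r_t$ and $\E\,U_t(1-U_t)=1/6$,
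\begin{equation}\label{eq:reg}
\E\sum_{t=1}^n(a_t-\alpha)^Tz_t=\frac{\epsilon m}6\sum_{t=1}^n\E\,r_t .
\end{equation}

\medskip\noindent\emph{Second step: comparison with pure noise.}

Let $\P$ be the law of $(\alpha,\omega,y_1,\dots,y_n)$, and let $\P_0$ be its
law when the losses are $z_t=U_t\one$, so that $y_t=U_t$. Under $\P_0$ the
action $a_t$, a function of $(\omega,y_1,\dots,y_{t-1})$, is independent of
$\alpha$. The coordinates of $\alpha$ have mean $m/d$ and variance $\rho m/d$.
Their covariances are nonpositive, because
$\frac{m(m-1)}{d(d-1)}\le\frac{m^2}{d^2}$. As $a_t^T\alpha$ is a sum of $m$ of
them,
\[
\E_0\,r_t=\rho,\qquad \E_0(r_t-\rho)^2\le\rho/d .
\]
Under $\P$, given $(\alpha,\omega,y_1,\dots,y_{t-1})$, the variable $y_t$ has
density $1/g_s'(g_s^{-1}(y))$ with $s=s_t$. Under $\P_0$ it is uniform. Since
$g_s'(u)=1+s(1-2u)$, the corresponding term of the chain rule is
\[
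\int_0^1\log g_s'(g_s^{-1}(y))\,dy=\int_0^1g_s'\log g_s'
\le\int_0^1g_s'\,(g_s'-1)=\frac{s^2}3 .
\]
Hence $\KL(\P_0,\P)\le n\epsilon^2\rho/(3d)=\rho/3$. By Pinsker's inequality
and $\rho\ge1/2$,
\[
\E\,r_t\ge\rho-\sqrt{\rho/6}\ge\frac12\Big(1-\frac1{\sqrt3}\Big)>0.21 .
\]
So \eqref{eq:reg} exceeds $0.035\,m\sqrt{dn}$. For some value of
$(\alpha,U_1,\dots,U_n)$, the expectation over $\omega$ alone is at least as
large. That value defines the required loss sequence. \hfill$\square$

\end{document}
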